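# The smoothed condition number of the reduced augmented system is governed by the number of cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced augmented matrix of Cai and Toh has a bounded condition number near a nondegenerate, strictly complementary solution of a second order cone program. We ask how large this bound typically is. We fix an arbitrary normalized constraint matrix $A$ of full row rank, and add Gaussian noise of standard deviation $\sigma$ to the right-hand side and the cost. Outside an event of probability $p$, if the perturbed problem is strictly feasible and a terminal segment of its central path has norm at most $R$, then the condition number on that whole segment is $O(NR/(\sigma p))$, up to a factor $\log^{3/2}(R/(\sigma p))$. Here $N$ is the number of cones. The constant depends only on the smallest singular value of $A$ and on the partition threshold. The dimensions of the cones and the number of constraints do not appear. A family of examples shows that the order is optimal apart from the logarithm.

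**Keywords:** second order cone programming, reduced augmented equation, Nesterov–Todd scaling, condition number, smoothed analysis

## 1 Introduction

We study the second order cone programming (SOCP) pair

$$
\text{(P)}\ \ \min\{c^Tx : Ax=b,\ x\in\mathcal C\},\qquad
\text{(D)}\ \ \max\{b^Ty : A^Ty+z=c,\ z\in\mathcal C\}. \tag{1}
$$

Here $\mathcal C\subset\mathbb R^n$ is a product of $N$ cones $\{x_i=[x_i^0;\bar x_i]: x_i^0\ge\|\bar x_i\|\}$ of dimensions $n_i\ge1$. The matrix $A\in\mathbb R^{m\times n}$ has full row rank and is scaled so that $\|A\|\le1$.

Write $x_i\circ z_i=[x_i^Tz_i;\,x_i^0\bar z_i+z_i^0\bar x_i]$, and let $e$ be the identity for this product. When both problems are strictly feasible, the central path $(x_\mu,y_\mu,z_\mu)$, $\mu>0$, consists of the interior feasible points with $x\circ z=\mu e$.

The Schur complement matrix used by most interior-point methods can have condition number of order $1/\mu$ even on nondegenerate problems. Cai and Toh [8] replace it by a reduced augmented matrix $\mathcal B$, which keeps the small eigenvalues of the scaling matrix in a separate block. Their Theorem 5.2 shows that $\kappa(\mathcal B)$ stays bounded as $\mu\downarrow0$ under strict complementarity and primal and dual nondegeneracy. These assumptions are generic [16]. However, the theorem gives no value for the bound, and it says nothing about the earlier part of the path.

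We ask how large $\sup_\mu\kappa(\mathcal B)$ is for typical data. Our model is

$$
b=\bar b+\sigma g_b,\qquad c=\bar c+\sigma g_c, \tag{2}
$$

where $g_b,g_c$ are independent standard Gaussian vectors and $A,\bar b,\bar c$ are arbitrary. The matrix $A$ is not perturbed, so its sparsity and any dependencies among its columns remain.

Let $\tau$ be the threshold that defines $\mathcal B$. We prove that, outside an event of probability $p$, a terminal segment of the central path with $\|[x_\mu;z_\mu]\|\le R$ satisfies

$$
\sup_\mu\kappa(\mathcal B)\le\frac{C}{\tau\,\sigma_{\min}(A)^2}\cdot\frac{NR}{\sigma p}\,\log^{3/2}\frac{R}{\sigma p}.
$$

Here $R\ge2\sigma$ and $p\le1/2$. We also show that the factor $NR/(\sigma p)$ is necessary. For bounded iterates in a wide, possibly infeasible, neighborhood of the path, our upper bound loses a further factor of order $N^2$.

Smoothed analyses of condition measures in linear programming usually perturb the matrix. Examples are those of Spielman and Teng [17] and of Dunagan, Spielman and Teng [9]. Anagnostides and Sandholm [3] obtain error bounds for zero-sum games with a perturbed payoff matrix, and Xiong [18] treats linear programs with a random matrix. Perturbations of the cost alone are studied for discrete and polyhedral feasible sets in [6, 11, 12]. For SOCP, Augustino et al. [5] bound the condition number of a Newton system in terms of the data and $\mu$, and avoid small $\mu$ by iterative refinement. We know of no earlier quantitative bound for $\mathcal B$ under (2).

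Our proof starts from a change of variables for a monotone map. This device is classical [2], and Areces, Duchi and Sommers [4] have recently used it for randomly tilted problems. Used directly, it gives a factor $\sqrt n$ at each value of $\mu$. The new step is to cancel most of the change in Gaussian density against the Jacobian determinant. This is possible because each block of the scaling matrix differs from a multiple of the identity by a matrix of rank at most two. Cai and Toh use this structure to preserve sparsity. Here it replaces $\sqrt n$ by $\sqrt N$, up to a logarithm.

Section 2 relates $\mathcal B$ to the Jacobian of a monotone map. Section 3 treats one value of $\mu$, and section 4 treats the whole path. Section 5 gives the lower bound, and section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

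The eigenvalues of a vector $w$ are the $2N$ numbers $w_i^0\pm\|\bar w_i\|$. We write $\mathbf{aw}(w)$ for the matrix of $u\mapsto w\circ u$, so that $\|\mathbf{aw}(w)\|\le\sqrt2\|w\|$. Standard facts about the Jordan algebra of $\mathcal C$ are taken from [1, 10].

A square matrix $X$ is *monotone* if $X+X^T\succeq0$. Its eigenvalues then have nonnegative real parts, and its inverse, if it exists, is monotone. Also,

$$
\|(X+\eta I)^{-1}\|\le1/\eta\quad(\eta>0),\qquad \det(I+X)\ge\max(1,\|X\|). \tag{3}
$$

The second inequality follows from $(I+X)^T(I+X)\succeq I+X^TX$.

## 2 The reduced augmented equation and the central path

### 2.1 The reduced augmented matrix

For interior $x,z$, let $F$ be the Nesterov–Todd scaling matrix. It is a symmetric positive definite automorphism of $\mathcal C$ with $Fx=F^{-1}z$. The augmented matrix is

$$
\mathcal K=\begin{bmatrix}-F^2&A^T\\A&0\end{bmatrix}.
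$$

Fix $\tau\in(0,1]$; the value in [8] is $10^{-3}$. Write $F^2=Q\,\mathrm{diag}(D_1,\bar D_1)Q^T$ with $Q$ orthogonal, where $D_1$ contains the eigenvalues smaller than $\tau$. Partition $AQ=[\widetilde A_1,\bar A_1]$ accordingly, and put $S_1=I+D_1$. The reduced augmented matrix [8, equation (24)] is

$$
\mathcal B=\begin{bmatrix}\widetilde A_1S_1^{-1}\widetilde A_1^T+\bar A_1\bar D_1^{-1}\bar A_1^T&\widetilde A_1S_1^{-1/2}\\S_1^{-1/2}\widetilde A_1^T&-D_1\end{bmatrix}. \tag{4}
$$

We apply this partition rule at every iterate.

Let $A^+=A^T(AA^T)^{-1}$, $\Pi=A^+A$, $\Pi^\perp=I-\Pi$, and $U=\Pi-\Pi^\perp$. For a symmetric $H\succ0$, define

$$
J(H)=\Pi P+\Pi^\perp(I-P)\quad\text{with }P=(I+H)^{-1},\qquad \Gamma(H)=\|J(H)^{-1}\|.
$$

Since $J(H)=\frac12(I+U(2P-I))$ and $\|2P-I\|<1$, this matrix is monotone and invertible, and $\Gamma(H)\ge1$.

The equation $J(H)h=r$ is equivalent to

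$$
\Pi\Delta x-\Pi^\perp\Delta z=r,\qquad \Delta z=-H\Delta x,\qquad h=\Delta x-\Delta z. \tag{5}
$$

Its solution satisfies

$$
\Delta x^TH\Delta x=r^Th-\|r\|^2\le\|r\|\|h\|,\qquad \|\Delta x\|^2+\|\Delta z\|^2\le\|h\|^2. \tag{6}
$$

**Lemma 2.1** *At every interior point,*

$$
\kappa(\mathcal B)\le\frac{6\,\Gamma(F^2)}{\tau\,\sigma_{\min}(A)^2}.
$$

**Proof.** Change the $x$-coordinates of $\mathcal K$ by $Q$, and eliminate the block $-\bar D_1$. The Schur complement is

$$
\mathcal B_0=\begin{bmatrix}\bar A_1\bar D_1^{-1}\bar A_1^T&\widetilde A_1\\\widetilde A_1^T&-D_1\end{bmatrix}.
$$

Thus $\mathcal B_0^{-1}$ is a principal submatrix of $\mathcal K^{-1}$ in these coordinates.

Put $\Theta=\mathrm{diag}(I,S_1^{-1/2})$. Then

$$
\mathcal B=\begin{bmatrix}I&\widetilde A_1S_1^{-1}\\0&S_1^{-1/2}\end{bmatrix}\mathcal B_0\Theta^{-1}.
$$

The inverse of the first factor is $\Theta-\mathcal B_0\,\mathrm{diag}(0,S_1^{-1/2})$. Hence

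$$
\mathcal B^{-1}=\Theta\mathcal B_0^{-1}\Theta-\mathrm{diag}(0,S_1^{-1}), \tag{7}
$$

and $\|\mathcal B^{-1}\|\le\|\mathcal K^{-1}\|+1$. Identity (7) is a variant of the inverse formula for augmented saddle point matrices; see [14].

Suppose that $\mathcal K[\Delta x;\Delta y]=[r_x;r_p]$. Then (5) holds with $H=F^2$, $\Delta z=r_x-A^T\Delta y$, and $r=A^+r_p-\Pi^\perp r_x$. By (6),

$$
\|[\Delta x;\Delta y]\|\le\frac{\|h\|+\|r_x\|}{\sigma_{\min}(A)}\le\frac{2\Gamma(F^2)}{\sigma_{\min}(A)^2}\,\|[r_x;r_p]\|.
$$

So $\|\mathcal B^{-1}\|\le3\Gamma(F^2)/\sigma_{\min}(A)^2$. Finally, (4) gives $\|\mathcal B\|\le\tau^{-1}+1\le2/\tau$. □

**Lemma 2.2** *If $\varrho\ge1$ and $\varrho^{-1}H\preceq H'\preceq\varrho H$, then $\Gamma(H')\le6\varrho\,\Gamma(H)$.*

**Proof.** Write $\Gamma=\Gamma(H)$. For $u\in\ker A$, solving (5) with $r=u$ gives $\|u\|^2=u^TH\Delta x$. For $u\in\operatorname{range}A^T$, it gives $\|u\|^2=u^T\Delta x$. The Cauchy–Schwarz inequality and (6) yield

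$$
\|u\|^2\le\Gamma\,u^THu\quad(u\in\ker A),\qquad \|u\|^2\le\Gamma\,u^TH^{-1}u\quad(u\in\operatorname{range}A^T). \tag{8}
$$

Now solve (5) with the same $r$ for $H$ and $H'$, and mark the second solution by primes. The differences $\delta x=\Delta x'-\Delta x$ and $\delta z=\Delta z'-\Delta z$ lie in $\ker A$ and $\operatorname{range}A^T$, respectively. They satisfy

$$
H^{1/2}\delta x+H^{-1/2}\delta z=H^{1/2}\Delta x'+H^{-1/2}\Delta z'.
$$

The terms on the left are orthogonal. By (6), each term on the right has squared norm at most $\varrho\|r\|\|h'\|$. Thus (8) gives $\|h'-h\|^2\le4\varrho\Gamma\|r\|\|h'\|$. Therefore

$$
\|h'\|\le\Gamma\|r\|+\tfrac12\|h'\|+2\varrho\Gamma\|r\|,
$$

which proves the lemma. □

### 2.2 A parametrization of the central path

We use the usual smoothing parametrization [13]. For $\mu\ge0$ and $w\in\mathbb R^n$, put

$$
s=s_\mu(w)=(w\circ w+4\mu e)^{1/2},\qquad x=\tfrac12(s+w),\qquad z=\tfrac12(s-w).
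$$

This gives every pair $x,z\in\mathcal C$ with $x\circ z=\mu e$ exactly once. Such a pair is feasible for (1), with a suitable $y$, if and only if

$$
G_\mu(w):=\tfrac12(w+Us_\mu(w))=\Pi x-\Pi^\perp z=d,\qquad d:=A^+b-\Pi^\perp c. \tag{9}
$$

For $\mu>0$, let $W_\mu=\mathbb R^n$. Let $W_0$ be the open set of $w$ that have no zero eigenvalue and for which $G_0'(w)$ is invertible.

**Lemma 2.3** *The maps $s_\mu$ are nonexpansive, and the maps $G_\mu$ are monotone. For $w\in W_\mu$,*

$$
G_\mu'(w)=\tfrac12(I+U\Sigma),\qquad \Sigma=\mathbf{aw}(s)^{-1}\mathbf{aw}(w),\qquad\|\Sigma\|\le1,
$$

*and $w$ is the only preimage of $G_\mu(w)$. For $\mu>0$ we have $G_\mu'(w)=J(F^2)$. The set $G_0(\mathbb R^n\setminus W_0)$ has measure zero.*

**Proof.** Differentiating $s\circ s=w\circ w+4\mu e$ gives $s_\mu'=\Sigma$ wherever $s$ is interior. The two arrow matrices commute, and $\mathbf{aw}(s)\pm\mathbf{aw}(w)\succeq0$. Hence $\Sigma$ is symmetric and $\|\Sigma\|\le1$. It follows that $s_\mu$ is nonexpansive, for $\mu=0$ by taking limits, and that $G_\mu$ is monotone.

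For $\mu>0$ we have $F^2=\mathbf{aw}(x)^{-1}\mathbf{aw}(z)$. Thus $(I+\Sigma)/2=(I+F^2)^{-1}$, and $G_\mu'=J(F^2)$.

The fiber of $G_\mu$ over $d$ is the fixed point set of the nonexpansive map $2d-Us_\mu$, so it is convex. A point of $W_\mu$ is isolated in its fiber, and hence is the whole fiber.

The vectors with a zero eigenvalue form a null set, whose image under the Lipschitz map $G_0$ is null. Sard's theorem applies to the remaining points outside $W_0$. □

When $d=G_\mu(w)$ with $w\in W_\mu$, we write $\Gamma_\mu=\|G_\mu'(w)^{-1}\|$.

Under (2), the covariance of $d$ is $\sigma^2(A^+(A^+)^T+\Pi^\perp)\succeq\sigma^2I$. We may therefore write $d=\bar d+\sigma g$, with $g$ standard Gaussian and independent of $\bar d$, and condition on $\bar d$. Dividing $x,z,d,R$ by $\sigma$ and $\mu$ by $\sigma^2$ leaves $\Gamma_\mu$ unchanged. In the proofs of the upper bounds we thus assume that

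$$
d=\bar d+g,\qquad \bar d\text{ fixed},\qquad g\sim\mathcal N(0,I_n). \tag{10}
$$

## 3 Conditioning at a fixed barrier parameter

Fix $R\ge2$ and $T\ge2N$, and set

$$
\eta=\sqrt T/R,\qquad \epsilon=1/(R\sqrt T).
$$

For $\mu\ge0$, let $\mathcal E_\mu$ be the event that $d=G_\mu(w)$ for some $w\in W_\mu$ whose pair satisfies $\|[x;z]\|\le R$. On this event, $\|w\|\le R$ and $\|s\|\le2R$.

### 3.1 The solution is linear in the noise, given $2N$ numbers

For $\xi\in[-1,1]^N$ and $a\in\mathbb R^N$, define

$$
\widehat J(\xi)=\tfrac12\big(I+U\,\mathrm{diag}(\xi_1I_{n_1},\dots,\xi_NI_{n_N})\big),\qquad v(a)=\tfrac12U[a_1e_1;\dots;a_Ne_N],
$$

where $e_i$ is the $i$th block of $e$. The matrix $\widehat J(\xi)$ is monotone.

**Lemma 3.1** *On $\mathcal E_\mu$ there are $\xi\in[-1,1]^N$ and $a\in[0,2R]^N$ such that*

$$
d=\widehat J(\xi)w+v(a),\qquad \operatorname{rank}\big(G_\mu'(w)-\widehat J(\xi)\big)\le2N.
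$$

**Proof.** Take $\xi_i=w_i^0/s_i^0$ and $a_i=s_i^0(1-\xi_i^2)$. The identity $s_i^0\bar s_i=w_i^0\bar w_i$ gives $s_i=\xi_iw_i+a_ie_i$, and the first assertion follows from (9). The $i$th block of $\Sigma$ acts as $\xi_iI$ on the vectors orthogonal to $e_i$ and $[0;\bar w_i]$. This gives the second assertion. □

The parameters $(\xi,a)$ depend on $g$. There are only $2N$ of them, however, so Gaussian estimates can be made uniform in them.

We use two standard inequalities.

- If $\phi$ is $\Lambda$-Lipschitz, then $\operatorname{Var}\phi(g)\le\Lambda^2$ and $\mathbf P(\phi(g)>\mathbf E\phi(g)+\Lambda\sqrt{2T})\le e^{-T}$; see [7].
- If $Y$ is monotone, then $\mathbf P(g^TYg>\operatorname{tr}Y+2\sqrt T\|Y\|_F+2T\|Y\|)\le e^{-T}$. This is [15, Lemma 1] applied to the symmetric part of $Y$.

**Lemma 3.2** *There is an event $\mathcal G$, not depending on $\mu$, with $\mathbf P(\mathcal G^c)\le4(3R)^{2N}e^{-T}$ and the following property. For every $\mu\ge0$, on $\mathcal G\cap\mathcal E_\mu$, the matrix $\widehat Y=(\widehat J(\xi)+\eta I)^{-1}$ satisfies*

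$$
\|\widehat Y\|_F\le9R,\qquad g^Tw\le\operatorname{tr}\widehat Y+65R\sqrt T. \tag{11}
$$

**Proof.** Take a grid of spacing $1/R$ in each $\xi_i$ and spacing $1$ in each $a_i$, with at most $(3R)^{2N}$ points. For a grid point $(\xi',a')$, put

$$
Y=(\widehat J(\xi')+\eta I)^{-1},\qquad f=Y(\bar d-v(a')).
$$

These quantities are deterministic, $Y$ is monotone, and $\|Y\|\le R/\sqrt T$.

Let $\mathcal G$ be the event that, at every grid point,

$$
\begin{aligned}
g^TYg&\le\operatorname{tr}Y+2\sqrt T\|Y\|_F+2T\|Y\|,\\
g^Tf&\le\sqrt{2T}\|f\|,\\
\|Y^Tg\|&\le\|Y\|_F+\sqrt{2T}\|Y\|,\\
\|Yg+f\|&\ge(\|Y\|_F^2+\|f\|^2)^{1/2}-(1+\sqrt{2T})\|Y\|.
\end{aligned}\tag{12}
$$

Each inequality fails with probability at most $e^{-T}$. For the last one, note that the variance bound gives $\mathbf E\|Yg+f\|\ge(\|Y\|_F^2+\|f\|^2)^{1/2}-\|Y\|$.

On $\mathcal G\cap\mathcal E_\mu$, round $(\xi,a)$ to a grid point. Then

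$$
\|\widehat J(\xi)-\widehat J(\xi')\|\le\frac1{2R}\le\frac\eta2,\qquad \|v(a)-v(a')\|\le\frac{\sqrt N}2.
$$

By Lemma 3.1, $(\widehat J(\xi')+\eta I)w=g+\bar d-v(a')+u$, where $\|u\|\le\eta R+\sqrt N\le2\sqrt T$. Thus

$$
w=Yg+f+Yu,\qquad \|Yg+f\|\le3R.
$$

The last line of (12) now gives $\|Y\|_F\le6R$ and $\|f\|\le6R$. The first three lines give

$$
g^Tw\le g^TYg+g^Tf+\|Y^Tg\|\|u\|\le\operatorname{tr}Y+38R\sqrt T.
$$

Finally, $\widehat Y-Y=\widehat Y(\widehat J(\xi')-\widehat J(\xi))Y$. Hence $\|\widehat Y\|_F\le\frac32\|Y\|_F\le9R$, and

$$
|\operatorname{tr}(\widehat Y-Y)|\le\tfrac\eta2\|\widehat Y\|_F\|Y\|_F\le27R\sqrt T.
$$

This proves (11). □

### 3.2 Cancellation of the trace

The trace in (11) can be as large as $R\sqrt n$. The next lemma shows that the Jacobian determinant contains a matching term, as well as the norm that we wish to bound.

**Lemma 3.3** *Let $J$ be monotone and invertible, and let $0<\epsilon\le\eta$. There is a monotone $J_1$ with $\operatorname{rank}(J_1-J)\le2$ such that $Y_1=(J_1+\eta I)^{-1}$ satisfies*

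$$
\det(I+\epsilon J^{-1})\ge\frac{\epsilon\|J^{-1}\|}{4}\exp\big(\epsilon\operatorname{tr}Y_1-\epsilon\eta\|Y_1\|_F^2\big).
$$

**Proof.** Let $V$ have at most two orthonormal columns, whose span contains a leading pair of left and right singular vectors of $J^{-1}$. Put $J_1=J+\epsilon VV^T$. By (3),

$$
\frac{\det J_1}{\det J}=\det(I+\epsilon V^TJ^{-1}V)\ge\epsilon\|J^{-1}\|
$$

and

$$
\frac{\det(J_1+\epsilon I)}{\det(J+\epsilon I)}=\det\big(I+\epsilon V^T(J+\epsilon I)^{-1}V\big)\le4.
$$

All these determinants are positive. Therefore

$$
\det(I+\epsilon J^{-1})\ge\tfrac14\epsilon\|J^{-1}\|\det(I+\epsilon J_1^{-1}).
$$

Each eigenvalue $\lambda$ of $J_1$ is nonzero and has $\operatorname{Re}\lambda\ge0$. Hence

$$
\log\left|1+\frac\epsilon\lambda\right|=\int_0^\epsilon\frac{\operatorname{Re}\lambda+t}{|\lambda+t|^2}\,dt\ge\frac{\epsilon\operatorname{Re}\lambda}{|\lambda+\eta|^2}=\epsilon\operatorname{Re}\frac1{\lambda+\eta}-\frac{\epsilon\eta}{|\lambda+\eta|^2}.
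$$

Sum over $\lambda$, and use Schur's inequality $\sum|\lambda+\eta|^{-2}\le\|Y_1\|_F^2$. □

**Theorem 3.1** *Assume (10), $R\ge2$, and $T\ge2N$. Let $\mathcal G$ be the event in Lemma 3.2. For every $\mu\ge0$,*

$$
\mathbf E\big[\Gamma_\mu\mathbf 1_{\mathcal G\cap\mathcal E_\mu}\big]\le C_0R\sqrt T.
$$

**Proof.** On the open set $\Omega=G_\mu(W_\mu)-\bar d$, the solution $w(g)$ of (9) is smooth and monotone. Its derivative is $J^{-1}$, where $J=G_\mu'(w)$. In particular, $g\mapsto g+\epsilon w(g)$ is injective. The image of $\Omega$ has Gaussian measure at most one, so the change of variables formula gives

$$
\mathbf E\Big[\mathbf 1_\Omega\det(I+\epsilon J^{-1})\exp\big(-\epsilon g^Tw-\tfrac12\epsilon^2\|w\|^2\big)\Big]\le1. \tag{13}
$$

On $\mathcal G\cap\mathcal E_\mu$, apply Lemma 3.3. By Lemma 3.1, $Y_1-\widehat Y$ has rank at most $2N+2\le2T$. Its norm is at most $2/\eta$. Thus

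$$
\|Y_1-\widehat Y\|_F\le3R,\qquad |\operatorname{tr}(Y_1-\widehat Y)|\le4R\sqrt T.
$$

Since $\epsilon R\sqrt T=1$ and $\epsilon\eta R^2=1$, the estimates (11) give

$$
\epsilon\operatorname{tr}Y_1-\epsilon\eta\|Y_1\|_F^2-\epsilon g^Tw-\tfrac12\epsilon^2\|w\|^2\ge-C.
$$

The integrand in (13) is therefore at least $\epsilon\Gamma_\mu/C$ on $\mathcal G\cap\mathcal E_\mu$. It is nonnegative elsewhere, and the theorem follows. □

## 4 Conditioning along the whole central path

We cover moderate values of $\mu$ by a geometric grid, and all smaller values by a perturbation argument at $\mu=0$. Let $F_\mu$ denote the scaling matrix at $(x_\mu,z_\mu)$. The first lemma is a form of the usual short-step estimate.

**Lemma 4.1** *If $|\log(\mu'/\mu)|\le1/\sqrt N$, then $\Gamma_{\mu'}\le30\,\Gamma_\mu$.*

**Proof.** Put $a=F_\mu x_{\mu'}/\sqrt{\mu'}$. Then $F_\mu^{-1}z_{\mu'}=\sqrt{\mu'}\,a^{-1}$. Also, $F_\mu x_\mu=F_\mu^{-1}z_\mu=\sqrt\mu\,e$.

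The orthogonality of $x_\mu-x_{\mu'}$ and $z_\mu-z_{\mu'}$ gives $\sqrt{\mu\mu'}\,e^T(a+a^{-1})=N(\mu+\mu')$. In terms of the $2N$ eigenvalues $\lambda$ of $a$,

$$
\sum_\lambda(\lambda+\lambda^{-1}-2)=4N\Big(\cosh\big(\tfrac12\log(\mu'/\mu)\big)-1\Big)\le0.52.
$$

Hence each $\lambda^2$ lies in $[1/5,5]$.

The matrix $F_\mu F_{\mu'}^{-2}F_\mu$ is the quadratic representation of $a$. Its eigenvalues are products of two eigenvalues of $a$, so they also lie in $[1/5,5]$. Apply Lemma 2.2 with $\varrho=5$. □

**Lemma 4.2** *Assume (10), and let $0<\gamma\le1$. The probability that $d=G_0(w)$ for some $w\in W_0$ having an eigenvalue in $[-\gamma,\gamma]$ is at most $2\gamma n$.*

**Proof.** For $w\in W_0$, define $u$ blockwise as follows:

- $u_i=e_i$ if both eigenvalues of $w_i$ are positive;
- $u_i=0$ if both are negative;
- $u_i=\frac12[1;\bar w_i/\|\bar w_i\|]$ if they have opposite signs.

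The map $\Psi(w)=w+\gamma(2u-e)$ moves each eigenvalue away from zero by $\gamma$. It is smooth and injective. It replaces $(x,z)$ by $(x+\gamma u,z+\gamma(e-u))$. Thus

$$
G_0(\Psi(w))=G_0(w)+\gamma(u-\Pi^\perp e),\qquad \|u-\Pi^\perp e\|^2\le\|u\|^2+\|e-u\|^2=N.
$$

The derivative $Z$ of $u$ is symmetric positive semidefinite. With $J=G_0'(w)$, the derivative of $G_0\circ\Psi$ is $J+\gamma Z$. By (3),

$$
\det(J+\gamma Z)=\det J\,\det(I+\gamma Z^{1/2}J^{-1}Z^{1/2})\ge\det J>0.
$$

In particular, $\Psi(w)\in W_0$.

Let $\mathcal D=G_0(W_0)$, and let $\mathcal D_\gamma$ be the part of $\mathcal D$ on which $w$ has no eigenvalue in $[-\gamma,\gamma]$. The map $G_0\circ\Psi\circ G_0^{-1}$ injects $\mathcal D$ into $\mathcal D_\gamma$. Its Jacobian determinant is at least one, and it moves points by at most $\gamma\sqrt N$. Consequently,

$$
\mathbf P(d\in\mathcal D_\gamma)\ge\mathbf E\big[\mathbf 1_{d\in\mathcal D}\,e^{-\gamma\sqrt N\|g\|-\gamma^2N/2}\big]\ge\mathbf P(d\in\mathcal D)-2\gamma n.
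$$

□

**Lemma 4.3** *Suppose that $d=G_0(w^*)$ with $w^*\in W_0$, that $w^*$ has no eigenvalue in $[-\gamma,\gamma]$, and that $\Gamma_0\le t$. Then*

$$
\Gamma_\mu\le2t\qquad\text{for }0<\mu\le\frac{\gamma^2}{144Nt^4}.
$$

**Proof.** Mark quantities at $(w^*,\mu=0)$ by stars, and write $J^*=G_0'(w^*)$. For any $w$,

$$
\mathbf{aw}(s^*)(\Sigma-\Sigma^*)=\mathbf{aw}(w-w^*)-\mathbf{aw}(s-s^*)\Sigma.
$$

We have $\mathbf{aw}(s^*)\succeq\gamma I$ and $\|s-s^*\|\le\|w-w^*\|+2\sqrt{N\mu}$. It follows that

$$
\|G_\mu'(w)-J^*\|\le\frac{\sqrt2}\gamma\big(\|w-w^*\|+\sqrt{N\mu}\big).
$$

Put $r=\gamma/(6t)$. Then $\sqrt{N\mu}\le r/(2t)\le r$, so the right-hand side is at most $1/(2t)$ on the ball $\|w-w^*\|\le r$.

On this ball, the map $w\mapsto w-(J^*)^{-1}(G_\mu(w)-d)$ is a contraction with factor $1/2$. It moves the center by at most $t\sqrt{N\mu}\le r/2$, so it has a fixed point in the ball. By Lemma 2.3, this is the solution of (9). The Neumann series gives $\Gamma_\mu\le2t$. □

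For $R,\mu^0>0$, let $\mathcal E$ be the event that (P) and (D) are strictly feasible and

$$
\|[x_\mu;z_\mu]\|\le R\qquad\text{for all }0<\mu\le\mu^0.
$$

**Theorem 4.1** *Let $A$ have full row rank and $\|A\|\le1$. Let $b,c$ be given by (2), with arbitrary $\bar b,\bar c$. Fix $\mu^0>0$, $R\ge2\sigma$, and $0<p\le1/2$, and put $L=\log(R/(\sigma p))$. With probability at least $1-p$, either $\mathcal E$ fails, or*

$$
\sup_{0<\mu\le\mu^0}\Gamma_\mu\le\frac{CNRL^{3/2}}{\sigma p}. \tag{14}
$$

*In the latter case, on the central path,*

$$
\sup_{0<\mu\le\mu^0}\kappa(\mathcal B)\le\frac{CNRL^{3/2}}{\tau\,\sigma_{\min}(A)^2\,\sigma p}.
$$

**Proof.** We reduce to (10), so that $\sigma=1$. On $\mathcal E$ we have $\|d\|\le R$ and $N\mu^0=x_{\mu^0}^Tz_{\mu^0}\le R^2$. We may therefore assume $\mu^0\le R^2$.

A centered ball has the largest Gaussian measure among its translates. For $n>2$, Markov's inequality then gives

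$$
\mathbf P(\mathcal E)\le\mathbf P(\|g\|\le R)\le R^2\,\mathbf E\|g\|^{-2}=\frac{R^2}{n-2}.
$$

The theorem is thus immediate if $n>2+R^2/p$. Otherwise, $\log N\le\log n\le CL$.

Choose $T=C_1NL$, with $C_1$ large enough that $T\ge2N$ and $\mathbf P(\mathcal G^c)\le p/4$. Set

$$
\gamma=\frac p{8n},\qquad t_0=\max\Big(1,\frac{4C_0R\sqrt T}p\Big),\qquad \mu_*=\frac{\gamma^2}{144Nt_0^4}.
$$

Then $\log(R^2/\mu_*)\le CL$.

*Small values of $\mu$.* On $\mathcal E$, the path has a limit point of norm at most $R$, which solves (9) with $\mu=0$. By Lemma 2.3, $\mathcal E\subset\mathcal E_0$ up to a null set.

Theorem 3.1 shows that the part of $\mathcal G\cap\mathcal E$ on which $\Gamma_0>t_0$ has probability at most $p/4$. Lemma 4.2 excludes eigenvalues in $[-\gamma,\gamma]$ at the cost of a further $p/4$. On the remaining part of $\mathcal G\cap\mathcal E$, Lemma 4.3 gives $\Gamma_\mu\le2t_0$ for every $\mu\le\mu_*$.

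*The other values of $\mu$.* Consider those numbers $\mu_j=\mu^0e^{-j/\sqrt N}$, $j\ge0$, that are at least $\mu_*$. There are at most $C\sqrt NL$ of them. Apply Theorem 3.1 to each, and Markov's inequality to the sum. Outside a further event of probability $p/4$,

$$
\sum_j\Gamma_{\mu_j}\le\frac{C\sqrt NL\cdot R\sqrt T}{p}\le\frac{CNRL^{3/2}}p
$$

on $\mathcal G\cap\mathcal E$. Lemma 4.1 extends this bound to all $\mu\in[\mu_*,\mu^0]$.

The exceptional events have total probability at most $p$. This proves (14), and Lemma 2.1 gives the last assertion. □

Practical iterates are neither central nor feasible. The following deterministic estimate transfers the theorem to them. Write $r_p=b-Ax$ and $r_d=c-z-A^Ty$.

**Corollary 4.1** *Suppose that $\mathcal E$ and (14) hold. Let $0<\theta\le1$ and $\beta\ge0$. Let $(x,y,z)$ be an interior point with $\mu:=x^Tz/N\le\mu^0$ and $\|[x;z]\|\le R$. Assume that all eigenvalues of $Fx$ are at least $\sqrt{\theta\mu}$, and that*

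$$
R\,\|A^+r_p-\Pi^\perp r_d\|\le\beta\,x^Tz.
$$

*Then, at this point,*

$$
\kappa(\mathcal B)\le\frac{C(1+\beta)^2N^3RL^{3/2}}{\theta\,\tau\,\sigma_{\min}(A)^2\,\sigma p}.
$$

**Proof.** Put $\delta x=x_\mu-x$ and $\delta z=z_\mu-z$. Since $\Pi\delta x-\Pi^\perp\delta z=A^+r_p-\Pi^\perp r_d$, we have $|\delta x^T\delta z|\le2\beta N\mu$. Hence

$$
x^Tz_\mu+x_\mu^Tz\le2(1+\beta)N\mu.
$$

Suppose that $\|Fu\|^2=\theta\mu/2$. Then $Fx\pm Fu\in\mathcal C$, and so $F_\mu x\pm F_\mu u\in\mathcal C$. These two vectors have a nonnegative inner product. It follows that

$$
\|F_\mu u\|\le\|F_\mu x\|\le\sqrt2\,e^TF_\mu x=\sqrt{2/\mu}\;x^Tz_\mu.
$$

Thus $F_\mu^2\preceq\varrho F^2$, with $\varrho=16(1+\beta)^2N^2/\theta$. The same argument for $z$ gives $F_\mu^{-2}\preceq\varrho F^{-2}$. Apply Lemmas 2.2 and 2.1. □

**Remark 4.1** (a) If $\hat x,\hat z$ are feasible and all their eigenvalues are at least $\lambda>0$, then $\hat z^Tx_\mu+\hat x^Tz_\mu=\hat x^T\hat z+N\mu$. So $\mathcal E$ holds for $R\ge\sqrt2(\hat x^T\hat z+N\mu^0)/\lambda$. In particular, for any strictly feasible unperturbed problem, however degenerate, there is a fixed $R$ for which $\mathbf P(\mathcal E)\to1$ as $\sigma\downarrow0$.

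(b) The parameter $\sigma$ is the noise per coordinate, and the whole perturbation has norm of order $\sigma\sqrt n$. The absence of $n$ from (14) refers to this normalization.

(c) The same perturbation does not repair the Schur complement matrix $M=AF^{-2}A^T$. Take one cone of dimension three, $A=[0,I_2]$, $b\ne0$, and $c^0>0$. On the central path, $M=2bb^T/\mu+(x_\mu^0/c^0)I$. Thus $\kappa(M)$ is of order $1/\mu$ on an open set of data.

## 5 A lower bound

We now show that the factor $NR/(\sigma p)$ cannot be improved. The example is a box together with many copies of one constraint. The copies exert a force on each coordinate that is larger than their curvature by a factor of order $\sqrt N$. As $\mu$ varies, this force can cancel a small random cost.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer, $0<p\le1/2$, and $0<\sigma/R\le\tau(p/k)^5/C$. There are $A,\bar b,\bar c,\mu^0$, with $N=n=3k$ and $1/3\le\sigma_{\min}(A)\le\|A\|\le1$, such that*

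$$
\mathbf P\Big(\mathcal E\ \text{ and }\ \sup_{0<\mu\le\mu^0}\kappa(\mathcal B)\ge\frac{NR}{70\,\sigma p}\Big)\ge\frac p{1400}.
$$

**Proof.** Set

$$
\ell=\frac R{4\sqrt k},\qquad\alpha=\sqrt{\sigma/R},\qquad\chi=\frac1{8\sqrt k},\qquad\delta=\frac p{100k},\qquad\mu^0=\sigma\ell.
$$

Use nonnegative variables $x_i,x_i',x_i''$ for $i=1,\dots,k$. Take $\bar c=0$ and the constraints

$$
\tfrac12(x_i+x_i')=\ell,\qquad \tfrac12x_i''-\tfrac{\alpha\chi}4\sum_l(x_l-x_l')=\tfrac{\alpha\ell}2.
$$

The matrix $A$ is within $\alpha\sqrt k$ of a matrix with singular values $1/2$ and $1/\sqrt2$. This gives the stated bounds on $A$.

*The perturbed problem.* Let $g_i,g_i',g_i''$ be the standard Gaussian entries of the cost noise. Substitute

$$
x_i=\ell(r_i+t_i),\qquad x_i'=\ell(r_i-t_i),\qquad x_i''=\alpha\ell(r_i'+\chi\bar t),\qquad\mu=\sigma\ell\nu.
$$

Here $\bar t=\sum_it_i$, and $r_i,r_i'$ are determined by the perturbed right-hand side. Both equal one in the absence of noise.

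Put $q_i=g_i-g_i'$ and $\psi=\alpha\chi\sum_ig_i''$. An interior feasible point is central exactly when

$$
q_i+\psi+\frac{2\nu t_i}{r_i^2-t_i^2}=\nu\chi\sum_l\frac1{r_l'+\chi\bar t},\qquad i=1,\dots,k. \tag{15}
$$

Let $\mathcal T$ be the event that all $5k$ standard Gaussian noise entries have absolute value at most $B=10^4k/p$. Markov's inequality gives $\mathbf P(\mathcal T^c)\le p/1400$. If $C$ is large enough, then on $\mathcal T$,

$$
\max\{|r_i-1|,\ |r_i'-1|,\ |\psi|\}\le8\sqrt k\,\alpha B\le\delta/100. \tag{16}
$$

*The event $\mathcal T$ implies $\mathcal E$.* The primal feasible set is bounded, and $t=0$ is strictly feasible. Hence the dual is also strictly feasible. Every primal feasible point has norm at most $3R/4$.

Use the rescaled variables $u=[x/\ell;\,x'/\ell;\,x''/(\alpha\ell)]$, and divide the objective by $\sigma\ell$. The objective is then bounded in absolute value by $7kB$ on the feasible set. The rescaled dual slack $\zeta$ on the central path has entries $\nu/u_i$.

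Let $\hat u$ be the point with $t=0$, whose entries exceed $1/2$. For $\nu\le1$ we obtain $\zeta^T\hat u\le3k+14kB$. Therefore $\|z_\mu\|\le\alpha R\|\zeta\|\le R/4$, again if $C$ is large enough. Thus $\mathcal E$ holds.

*A small cost coefficient.* Let $E_j$ be the event that

$$
\delta<q_j<2\delta,\qquad|q_i|>20\delta\ \ (i\ne j),\qquad\Big|\sum_{i\ne j}\operatorname{sign}q_i\Big|\le2\sqrt k.
$$

These events are disjoint. The $q_i$ are independent $\mathcal N(0,2)$ variables, and their signs are independent of their absolute values. Using Chebyshev's inequality for the signs, we get

$$
\mathbf P\Big(\bigcup_jE_j\Big)\ge k\cdot\frac\delta4\cdot(1-12k\delta)\cdot\frac34\ge\frac p{700}.
$$

So $\mathcal T\cap\bigcup_jE_j$ has probability at least $p/1400$.

Assume that $\mathcal T\cap E_j$ holds, and put $f=q_j+\psi\in(0,2.01\delta)$. For $\nu\in[f/(4k\chi),\,2f/(k\chi)]$, define $t_i(\nu)\in(-r_i,r_i)$ by

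$$
\frac{2\nu t_i}{r_i^2-t_i^2}=q_j-q_i.
$$

Then $t_j=0$. For $i\ne j$, we have $\operatorname{sign}t_i=-\operatorname{sign}q_i$ and

$$
r_i-|t_i|\le\frac\nu{|q_j-q_i|}\le\frac\nu{18\delta}\le\frac{0.224}{k\chi}.
$$

Together with (16), this gives $|\chi\bar t|\le0.48$. Thus $r_l'+\chi\bar t\in[1/2,3/2]$ for every $l$.

The left-hand side of (15) equals $f$ for every $i$. The right-hand side is smaller than $f$ at the lower end of the interval for $\nu$, and larger than $f$ at the upper end. Hence there is a central point with

$$
t_j=0,\qquad \nu\le\frac{2f}{k\chi}\le\frac p{3k^{3/2}}.
$$

*The condition number at this point.* Let $h\in\ker A$ have entry $\ell$ at $x_j$, entry $-\ell$ at $x_j'$, entries $\alpha\ell\chi$ at all the $x_l''$, and zeros elsewhere. Since $F^2$ is diagonal with entries $\mu/x^2$,

$$
h^TF^2h\le\mu\big(2/r_j^2+4k\chi^2\big)\le3\mu.
$$

If the columns of $Z$ are a basis of $\ker A$, then the $(x,x)$ block of $-\mathcal K^{-1}$ is

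$$
Z(Z^TF^2Z)^{-1}Z^T\succeq\frac{hh^T}{h^TF^2h}.
$$

Its diagonal entry for $x_j$ is therefore at least $\ell^2/(3\mu)\ge kR/(4\sigma p)$.

The eigenvalue of $F^2$ for $x_j$ is $\mu/x_j^2\le2\alpha^2<\tau$, so it belongs to $D_1$. By (7), $\|\mathcal B^{-1}\|\ge kR/(8\sigma p)$. The corresponding column of $\widetilde A_1S_1^{-1/2}$ shows that $\|\mathcal B\|\ge1/(2\sqrt2)$. Since $N=3k$, the theorem follows. □

**Remark 5.1** For fixed $\tau$, the theorem allows $R/\sigma$ to be polynomial in $N/p$. The gap between Theorems 4.1 and 5.1 is then $O(\log^{3/2}(N/p))$. In particular, the exponent of $N$ in Theorem 4.1 is optimal.

## 6 Conclusion

We have obtained a quantitative version of the boundedness theorem for the reduced augmented matrix. Under Gaussian perturbation of $b$ and $c$, its condition number on a bounded terminal segment of the central path is at most of order $NR/(\sigma p)$, up to a logarithmic factor and the fixed factor $\tau^{-1}\sigma_{\min}(A)^{-2}$. The exceptional event has probability at most $p$, and the order is attained. A cone of large dimension counts no more in this bound than a single linear variable.

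The results concern the matrices of the perturbed problem in exact arithmetic. We have not determined whether the logarithmic factor is necessary, or whether the additional factor $N^2$ for wide neighborhoods can be reduced.

## References

[1] F. Alizadeh and D. Goldfarb, *Second-order cone programming*, Mathematical Programming, 95 (2003), pp. 3–51.

[2] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$*, Mathematische Zeitschrift, 230 (1999), pp. 259–316.

[3] I. Anagnostides and T. Sandholm, *Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis*, arXiv:2410.21636, 2024.

[4] F. Areces, J.C. Duchi, and M. Sommers, *Random tilts to find stationary points in stochastic convex optimization*, arXiv:2609.17798, 2026.

[5] B. Augustino, A. Harkness, M. Mohammadisiahroudi, G. Nannicini, T. Terlaky, and L. Zuluaga, *Quantum interior point methods for second-order cone optimization problems*, arXiv:2612.29163, 2026.

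[6] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Computing, 35 (2006), pp. 855–881.

[7] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[8] Z. Cai and K.-C. Toh, *Solving second order cone programming via a reduced augmented system approach*, SIAM J. Optimization, 17 (2006), pp. 711–737. Equation and theorem numbers refer to the preprint.

[9] J. Dunagan, D.A. Spielman, and S.-H. Teng, *Smoothed analysis of condition numbers and complexity implications for linear programming*, Mathematical Programming, 126 (2011), pp. 315–350.

[10] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[11] M.P. Friedlander, *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584, 2026.

[12] M.P. Friedlander, S. Kubal, Y. Plan, and M.S. Scott, *Average-case thresholds for exact regularization of linear programs*, arXiv:2510.13083, 2025.

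[13] M. Fukushima, Z.-Q. Luo, and P. Tseng, *Smoothing functions for second-order-cone complementarity problems*, SIAM J. Optimization, 12 (2002), pp. 436–460.

[14] G.H. Golub and C. Greif, *On solving block-structured indefinite linear systems*, SIAM J. Scientific Computing, 24 (2003), pp. 2076–2092.

[15] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Annals of Statistics, 28 (2000), pp. 1302–1338.

[16] G. Pataki and L. Tunçel, *On the generic properties of convex optimization problems in conic form*, Mathematical Programming, 89 (2001), pp. 449–457.

[17] D.A. Spielman and S.-H. Teng, *Smoothed analysis of termination of linear programming algorithms*, Mathematical Programming, 97 (2003), pp. 375–404.

[18] Z. Xiong, *High-probability polynomial-time complexity of restarted PDHG for linear programming*, arXiv:2501.00728, 2025.
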